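\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Pr}{\mathbb{P}}

\title{Smoothed Least Singular Value Bounds via Variable Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed analysis of learning algorithms often requires a lower bound on the
least singular value of a matrix whose columns are polynomial functions of
randomly perturbed vectors. Bhaskara, Chen, Perreault and Vijayaraghavan proved
such a bound, with exponentially small failure probability, whenever the
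coefficient matrix of the polynomials has enough large singular values. Their
proof combines a Gaussian decoupling inequality with a theorem of Anari et al.\
on products of independent vectors, which in turn rests on the construction of
echelon trees.

We replace both ingredients by one short induction. Besides linear algebra, it
uses only Markov's inequality for the derivative of a polynomial in one
variable. It proves the theorem for all values of the parameters, with explicit
constants, and it also gives the vector-valued Carbery--Wright inequality of the
same authors. The induction applies equally to inhomogeneous polynomials and to
any independent perturbations with bounded densities.
\end{abstract}

\section{Introduction}

Many algorithms for tensor decomposition and for learning latent variable models
succeed as soon as a certain matrix, built from the unknown parameters, is well
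conditioned. An adversary can make this matrix singular. Smoothed
analysis~\cite{ST04} asks whether a small random perturbation of the parameters
is enough to repair it.

A typical matrix of this kind has columns $f(\ta_1),\dots,f(\ta_k)$, where $f$
is a polynomial map of degree $\ell$ and $\ta_1,\dots,\ta_k\in\R^n$ are
perturbed independently. The choice $f(x)=x^{\otimes\ell}$, for instance, occurs
in learning mixtures of Gaussians~\cite{BCMV14} and in robust subspace
recovery~\cite{BCPV19}. A column then has about $n^\ell$ entries, but only $n$
independent random variables behind them. The scalar inequality of Carbery and
Wright~\cite{CW01} gives an inverse polynomial bound on the least singular
value, with a failure probability that is also only inverse polynomial.

Bhaskara, Chen, Perreault and Vijayaraghavan~\cite{BCPV19} obtained an
exponentially small failure probability. Their argument has two stages. The
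first replaces $\ta^{\otimes\ell}$ by a product of $\ell$ independent vectors,
using a polarization identity and a correlation inequality for $2^{\ell-1}$
signed sums of Gaussians that builds on work of Lovett~\cite{Lov10}. The second
applies a theorem of Anari et al.~\cite{ADM18} about such products. That theorem
takes two further inductions, one to construct an \emph{echelon tree} of tensors
and one to contract the tree level by level.

This leads to our question: \emph{can one argue directly with the polynomial
map, without first making it multilinear?} We show that one can. The direct
argument needs neither the decoupling nor the tree, and the complete proof
appears in Sections~\ref{sec:prelims}, \ref{sec:induction}
and~\ref{sec:finish}.

\section{Our Results and Techniques}

\subsection{Bounds on the Least Singular Value}

We write a polynomial map $g:\R^n\to\R^m$ of degree at most $\ell$ as
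$g(x)=\sum_{|\alpha|\le\ell}v_\alpha x^\alpha$, with coefficient vectors
$v_\alpha\in\R^m$. Its \emph{leading matrix} is the $m\times D$ matrix whose
columns are the $v_\alpha$ with $|\alpha|=\ell$, where
$D=\binom{n+\ell-1}{\ell}$. A \emph{$\rho$-perturbation} $\ta$ of $a\in\R^n$ is
the sum of $a$ and a vector of independent $N(0,\rho^2/n)$ variables.

\begin{theorem}\label{thm:main}
Let $\ell\ge1$, and let $f:\R^n\to\R^m$ be a polynomial map of degree at most
$\ell$ with leading matrix $U$. Let $\ta_1,\dots,\ta_k$ be independent
$\rho$-perturbations of arbitrary vectors, and let $M_f$ be the matrix with
columns $f(\ta_1),\dots,f(\ta_k)$. For every $\delta>0$ and $\gamma\in(0,1)$,
with probability at least $1-k\gamma^{\delta n/\ell}$,
\[
\sigma_k(M_f)\ \ge\ \frac1{\sqrt k}
\Big(\frac{\gamma\rho}{2\ell^4 n}\Big)^{\ell}\,
\sigma_{k+\lfloor\delta D\rfloor}(U).
\]
\end{theorem}

For homogeneous $f$ and $\gamma=1/e$ this is the main theorem
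of~\cite{BCPV19} (Theorem~2.1 there), with both of its $\Omega_\ell$ constants
made explicit. The parameter $\delta$ may depend on $n$ in any way, and the
lengths of the unperturbed vectors play no role. As in~\cite{BCPV19}, the
theorem follows quickly from a statement about a single column.

\begin{theorem}\label{thm:smallball}
Let $\ell\ge1$, and let $g:\R^n\to\R^m$ be a polynomial map of degree at most
$\ell$ with leading matrix $U$. Let $\ta$ be a $\rho$-perturbation of an
arbitrary vector. For every $\delta>0$, $\gamma\in(0,1)$ and integer
$s\ge\delta D$,
\[
\Pr\Big[\norm{g(\ta)}<
\Big(\frac{\gamma\rho}{2\ell^4 n}\Big)^{\ell}\sigma_s(U)\Big]
\ \le\ \gamma^{\delta n/\ell}.
\]
\end{theorem}

Section~\ref{sec:tensors} shows that this also contains the bound on
projections of $\ta^{\otimes\ell}$ and the vector-valued Carbery--Wright
inequality \cite[Theorems~4.1 and~4.2]{BCPV19}.

\subsection{Techniques and Comparisons}

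We choose one variable $x_i$ and form two simpler maps from $g$. The first is
the derivative $\partial_i g$, which has smaller degree. The second is $Pg$,
where $P$ is the orthogonal projection that annihilates the coefficient vectors
of $\partial_i g$. This map does not depend on $x_i$, and its leading matrix has
lost at most $\ell D/n$ large singular values. For any $\tau,\eps>0$,
\begin{equation}\label{eq:split}
\norm{g}<\tau\quad\Longrightarrow\quad
\norm{\partial_i g}<\tau/\eps
\quad\text{or}\quad
\Big(\,\norm{Pg}<\tau\ \text{ and }\ \norm{g}<\eps\norm{\partial_i g}\,\Big).
\end{equation}
Induction bounds the probability that $\partial_i g$ is small, and also the
probability that $Pg$ is small. The last inequality in~\eqref{eq:split} holds
only for a set of values of $x_i$ of measure $O_\ell(\eps)$. Since $Pg$ does not
depend on $x_i$, the bounds for the two events in parentheses multiply. Each
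step thus gains a small factor at the price of $\ell D/n$ singular values, and
$\delta D$ singular values pay for $\delta n/\ell$ steps.

\paragraph{Earlier ideas.}
The closest earlier argument is that of Anari et al.~\cite{ADM18}. Choosing a
coordinate by the pigeonhole principle, and then eliminating it, is the step by
which they grow an echelon tree for multilinear forms. The principle that a
polynomial is rarely much smaller than its derivative is what Kane calls strong
anticoncentration~\cite[Section~2.4]{Kan12}. For a single polynomial, induction
on the degree through a partial derivative is a known route to small-ball
bounds; see Kosov~\cite[Theorem~3.3]{Kos26} for the case of bounded densities.
The case distinction resembles the usual proof of the Schwartz--Zippel lemma.
Our contribution is to join differentiation and elimination in the
recursion~\eqref{eq:split}. The derivative $\partial_i g$ may itself depend on
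$x_i$, and this is why multilinearity is not needed. The passage from one column
to $k$ columns is the standard leave-one-out argument, which we use as
in~\cite{BCPV19}.

\paragraph{Other approaches.}
Vershynin~\cite{Ver20} obtains bounds for products of independent centered
vectors from concentration inequalities, and Hu and Paouris~\cite{HP24} prove
small-ball estimates for products of independent vectors under bounded density
or log-concavity assumptions. Bhaskara et al.~\cite{BEG24} prove inverse
polynomial bounds for symmetric lifts of smoothed matrices, a more general
ensemble than ours. They also give an anti-concentration criterion, which asks
that the Jacobian at a perturbed point have many large singular values with high
probability. Our induction needs only the norm of one partial derivative at a
time, and all the singular values in it belong to deterministic matrices.

\section{Preliminaries}\label{sec:prelims}

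We use $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm
of a matrix. The singular values of $A$ are
$\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, continued by zeros. Recall that
$\sigma_{s+1}(A)$ is the distance, in operator norm, from $A$ to the matrices of
rank at most $s$.

\begin{fact}\label{fact:sv}
Let $A$ be a real matrix.
\begin{enumerate}
\item[(a)] If $A=[A_1|\cdots|A_n]$ and $s_1+\dots+s_n\le s$, then
$\sigma_{s_i+1}(A_i)\ge\sigma_{s+1}(A)/\sqrt n$ for some $i$.
\item[(b)] If $P$ is an orthogonal projection with $\dim\ker P\le d$, then
$\sigma_s(PA)\ge\sigma_{s+d}(A)$.
\item[(c)] Multiplying the columns of $A$ by numbers that are at least $1$
decreases no singular value.
\end{enumerate}
\end{fact}

\begin{proof}
For (a), replace each $A_i$ by its best approximation of rank at most $s_i$.
The result has rank at most $s$ and is within
$\sqrt n\max_i\sigma_{s_i+1}(A_i)$ of $A$. Part (b) holds because $A-PA$ has
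rank at most $d$. In (c), the matrix $AA^T$ increases in the positive
semidefinite order.
\end{proof}

\paragraph{Counting monomials.}
Let $B(n,\ell)$ be the number of monomials in $n$ variables of degree
\emph{less than} $\ell$. Thus $B(n,0)=0$, and for $\ell\ge1$,
\begin{equation}\label{eq:count}
B(n,\ell)=\binom{n+\ell-1}{\ell-1}=\frac{\ell D}{n},
\qquad
B(n,\ell)=1+\sum_{i=1}^n B(i,\ell-1).
\end{equation}
The second identity sorts the nonconstant monomials by their \emph{last
variable}, meaning the variable of largest index that occurs in them.

\paragraph{Markov's inequality.}
A real polynomial $h$ of degree at most $\ell$ satisfies
\begin{equation}\label{eq:markov}
\max_I\norm{h'}\ \le\ \frac{2\ell^2}{|I|}\max_I\norm{h}
\end{equation}
on every compact interval $I$ of length $|I|>0$ (A.~A.~Markov; see
\cite[Chapter~5]{BE95}). The same holds for polynomial maps $h:\R\to\R^m$, by
taking inner products with unit vectors. The value $2\ell^2$ affects only our
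explicit constants. With an unspecified constant depending on $\ell$,
inequality~\eqref{eq:markov} just says, after rescaling $I$ to $[0,1]$, that
differentiation is bounded on a finite-dimensional space.

\section{Elimination and Polynomial Maps}

Both theorems come from the following proposition.

\begin{proposition}[Anti-concentration through elimination]\label{prop:main}
Let $X\in\R^n$ have independent coordinates, each with a density bounded by $K$.
Let $\ell,r\ge0$ be integers, let $g:\R^n\to\R^m$ be a polynomial map of degree
at most $\ell$ with leading matrix $U$, and let $B=B(n,\ell)$. For every
$\eps>0$,
\[
\Pr\Big[\norm{g(X)}<\Big(\frac{\eps}{\sqrt n}\Big)^{\ell}\sigma_{rB+1}(U)\Big]
\ \le\ (4\ell^4K\eps)^{r+1}.
\]
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:induction}

We first compare a polynomial in one variable with its derivative.

\begin{lemma}\label{lem:line}
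If $h:\R\to\R^m$ is a polynomial map of degree at most $\ell$ and $\eps>0$, then
the set $\{t:\norm{h(t)}<\eps\norm{h'(t)}\}$ has Lebesgue measure at most
$4\ell^3\eps$.
\end{lemma}

\begin{proof}
We may assume $h\not\equiv0$. The polynomial $\norm{h}^2-\eps^2\norm{h'}^2$ has
even degree at most $2\ell$ and a positive leading coefficient, so the set is a
union of at most $2\ell$ bounded open intervals. If $I$ is the closure of one of
them, then by~\eqref{eq:markov},
\[
0<\max_I\norm{h}\le\eps\max_I\norm{h'}\le\frac{2\ell^2\eps}{|I|}\max_I\norm{h}.
\]
Hence $|I|\le2\ell^2\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We use induction on $\ell+r$, for all $n$ at once. If $\ell=0$, then $B=0$ and
$g$ is a constant vector of norm $\sigma_1(U)$, so the event is empty. Let
$\ell\ge1$, and put
\[
\eta=\sigma_{rB+1}(U),\qquad
\tau=(\eps/\sqrt n)^\ell\,\eta,\qquad
p=4\ell^3K\eps .
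\]
We must show that $\Pr[\norm{g(X)}<\tau]\le(\ell p)^{r+1}$.

\medskip\noindent\emph{Differentiating.}
Write $U=[U_1|\cdots|U_n]$, where $U_i$ holds the columns of the monomials whose
last variable is $x_i$. By Fact~\ref{fact:sv}(a) and~\eqref{eq:count}, we can
fix an $i$ with
\[
\sigma_{rB(i,\ell-1)+1}(U_i)\ \ge\ \eta/\sqrt n .
\]
For any fixed values of $x_{i+1},\dots,x_n$, the derivative $\partial_i g$ is a
polynomial map of degree at most $\ell-1$ in $x_1,\dots,x_i$. Its terms of
degree $\ell-1$ are $\alpha_iv_\alpha x^\alpha/x_i$, one for each column
$v_\alpha$ of $U_i$. Its leading matrix is therefore $U_i$ with the columns
multiplied by the integers $\alpha_i\ge1$. Also
$\tau/\eps\le(\eps/\sqrt i)^{\ell-1}\eta/\sqrt n$. So Fact~\ref{fact:sv}(c) and
the case $(\ell-1,r)$, applied conditionally on $X_{i+1},\dots,X_n$, give
\begin{equation}\label{eq:derivative}
\Pr\big[\norm{\partial_i g(X)}<\tau/\eps\big]\ \le\ \big((\ell-1)p\big)^{r+1}.
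\end{equation}

\medskip\noindent\emph{Eliminating.}
As a polynomial in all $n$ variables, $\partial_i g$ has at most $B$ coefficient
vectors. Let $P$ be the orthogonal projection of $\R^m$ whose kernel is their
span. Then $\partial_i(Pg)=0$, so $Pg$ does not depend on $x_i$. We claim that
\begin{equation}\label{eq:projection}
\Pr\big[\norm{Pg(X)}<\tau\big]\ \le\ (\ell p)^{r}.
\end{equation}
For $r=0$ there is nothing to prove. For $r\ge1$ this follows from the case
$(\ell,r-1)$, because the map $Pg:\R^n\to\R^m$ has leading matrix $PU$, and
$\sigma_{(r-1)B+1}(PU)\ge\eta$ by Fact~\ref{fact:sv}(b).

\medskip\noindent\emph{Combining.}
If $\norm{g(X)}<\tau$ and the event in~\eqref{eq:derivative} does not occur,
then
\[
\norm{Pg(X)}<\tau\qquad\text{and}\qquad\norm{g(X)}<\eps\norm{\partial_i g(X)}.
\]
The first of these two events is determined by the coordinates other than $X_i$.
Given those coordinates, the second has probability at most $p$, by
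Lemma~\ref{lem:line}. Hence \eqref{eq:derivative} and~\eqref{eq:projection}
yield
\[
\Pr\big[\norm{g(X)}<\tau\big]\ \le\ \big((\ell-1)p\big)^{r+1}+p\,(\ell p)^r
\ \le\ (\ell p)^{r+1}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:smallball} and
Theorem~\ref{thm:main}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:smallball}]
The coordinates of $\ta$ have densities bounded by $K=\sqrt n/(2\rho)$. Apply
Proposition~\ref{prop:main} with $\eps=\gamma\rho/(2\ell^4\sqrt n)$ and
$r=\lceil s/B\rceil-1$. Then $4\ell^4K\eps=\gamma$ and $rB+1\le s$, while
$r+1\ge\delta D/B=\delta n/\ell$ by~\eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q_j$ be the orthogonal projection whose kernel is spanned by the columns of
$M_f$ other than the $j$th, and let $s=\lfloor\delta D\rfloor+1$. By
Fact~\ref{fact:sv}(b), $\sigma_s(Q_jU)\ge\sigma_{k+\lfloor\delta D\rfloor}(U)$.
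Since $Q_j$ is independent of $\ta_j$, we may condition on $Q_j$ and apply
Theorem~\ref{thm:smallball} to $g=Q_jf$. By a union bound, with probability at
least $1-k\gamma^{\delta n/\ell}$,
\[
\norm{Q_jf(\ta_j)}\ \ge\
\Big(\frac{\gamma\rho}{2\ell^4 n}\Big)^{\ell}\sigma_{k+\lfloor\delta D\rfloor}(U)
\qquad\text{for all }j\le k.
\]
Every unit vector $c\in\R^k$ has a coordinate with $|c_j|\ge1/\sqrt k$, and
$\norm{M_fc}\ge\norm{Q_jM_fc}=|c_j|\,\norm{Q_jf(\ta_j)}$. Minimizing over $c$
proves the theorem.
\end{proof}

\subsection{Consequences for Tensor Products}\label{sec:tensors}

We finish by restating Theorem~\ref{thm:smallball} in the two tensor forms that
are used in the applications of~\cite{BCPV19}.

\begin{corollary}\label{cor:sym}
Let the rows of $M\in\R^{m\times n^\ell}$ be symmetric tensors of order $\ell$,
and suppose that $\sigma_s(M)\ge\eta$ for some $s\ge\delta D>0$. For every
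$\rho$-perturbation $\ta$, every $t\in\R^m$ and every $\eps\in(0,1)$,
\[
\Pr\Big[\norm{M\ta^{\otimes\ell}-t}<
\eps\eta\Big(\frac{\rho}{2\ell^4n}\Big)^\ell\Big]\ \le\ \eps^{\delta n/\ell^2}.
\]
\end{corollary}

\begin{proof}
Write $x^{\otimes\ell}=\sum_{|\alpha|=\ell}x^\alpha S_\alpha$. The $S_\alpha$
have entries in $\{0,1\}$ and form an orthogonal basis of the space of symmetric
tensors. This space contains the rows of $M$, so the matrix with columns
$MS_\alpha/\norm{S_\alpha}$ has the same singular values as $M$. The leading
matrix $U$ of $g(x)=Mx^{\otimes\ell}-t$ has columns $MS_\alpha$, so
$\sigma_s(U)\ge\eta$ by Fact~\ref{fact:sv}(c). Now apply
Theorem~\ref{thm:smallball} with $\gamma=\eps^{1/\ell}$.
\end{proof}

Since $n^\ell\ge D$, this implies \cite[Theorem~4.2]{BCPV19}. If the rows of $M$
are an orthonormal basis of a space of symmetric tensors of dimension
$\delta D$, then $\eta=1$, $t=0$ and $\eps=1/e$ give
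\cite[Theorem~4.1]{BCPV19}. The exponent here depends polynomially on $\ell$,
whereas the decoupling step alone divides it by $2^{\ell-1}$. We do not claim
that $1/\ell^2$ is optimal.

\begin{corollary}\label{cor:product}
Let $\Pi_W$ be the orthogonal projection onto a subspace $W\subseteq\R^{n^\ell}$
of dimension at least $\delta n^\ell>0$, and let $\ta_1,\dots,\ta_\ell\in\R^n$
be independent $\rho$-perturbations. For every $\gamma\in(0,1)$,
\[
\Pr\Big[\norm{\Pi_W(\ta_1\otimes\dots\otimes\ta_\ell)}<
\Big(\frac{\gamma\rho}{2\ell^5n}\Big)^\ell\Big]\ \le\ \gamma^{\delta n/\ell^\ell}.
\]
\end{corollary}

\begin{proof}
The concatenation of $\ta_1,\dots,\ta_\ell$ is a $(\rho\sqrt\ell)$-perturbation
in $\R^{\ell n}$. As a map of these $\ell n$ variables, the projected product
has leading matrix $\Pi_W$ padded with zero columns. There are at most
$(\ell n)^\ell$ columns in all, so Theorem~\ref{thm:smallball} applies with
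$s=\dim W$ and with $\delta/\ell^\ell$ in place of $\delta$.
\end{proof}

Corollary~\ref{cor:product} is the form of \cite[Lemma~6]{ADM18} that is needed
for the bound on matrices of tensor monomials in \cite[Theorem~2.2]{BCPV19}. The
reduction given there applies unchanged, so that bound no longer depends on
echelon trees either. The lemma of~\cite{ADM18} retains two advantages for
independent factors: its exponent depends better on $\ell$, and it allows
discrete perturbations.

\end{document}
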